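# A Sharp Threshold for Nuisance-Free Inference in a High-Dimensional Gaussian Linear Model with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks what it costs to ignore the missingness mechanism completely. Suppose that a shadow variable is available and that its odds ratio with the other covariates is known. A permutation likelihood then gives the best estimating function of the $n$ complete cases that is exactly unbiased for all values of the nuisances. We determine its information when the dimensions and the law of the data change with $n$. Under two conditions on the law, and for uniformly square-integrable scores, it is to first order the semiparametric information in those cases whose joint density is at most $n$ times the product of its marginals.

Both conditions hold in the linear model with Gaussian errors and covariates, in any dimension, if the canonical correlations stay away from one and the response rate stays away from zero. Efficiency then falls from one to zero as the mutual information between the shadow variable and the remaining variables crosses $\log n$. For a single coefficient under completely random missingness, the transition follows the normal distribution function, whereas the pairwise likelihood loses all efficiency as soon as the mutual information diverges.

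## 1. Introduction

A regression coefficient is useful only if it can be estimated precisely, and this is difficult when the outcome is missing for reasons that depend on its own value. Since a model for the missingness mechanism is hard to check, a procedure that never involves the mechanism is attractive.

Zhao (2020) proposed such a procedure for a linear model with a shadow variable $Z$ (Zhao & Shao, 2015; Miao & Tchetgen Tchetgen, 2016). The outcome and the other covariates form a block $V$. Following Kalbfleisch (1978), one conditions on the unordered values of $V$ and of $Z$ and keeps only the way they are paired. For ease of computation, Zhao then passes to the pairwise likelihood of Liang & Qin (2000). The proposal is aimed at high-dimensional data and allows $Z$ to be a vector, but its theory concerns a fixed law and the pairwise version. It leaves open how much information survives the conditioning.

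We answer this question. Let $K$ be the joint density of $(V,Z)$ among the complete cases divided by the product of its marginals. Under Conditions (A) and (B) of Section 4, the surviving information per complete case for a uniformly square-integrable score $h$ is

$$
\inf_{a,b}\ \mathrm E\big[\{h-a(V)-b(Z)\}^2\,1\{K\le n\}\big]+o(1).
$$

Without the indicator this is the semiparametric bound. In effect, eliminating the nuisance discards the cases with $K>n$ and costs nothing else. In the Gaussian model, with canonical correlations bounded away from one and response rate bounded away from zero, this gives a sharp threshold at mutual information $\log n$. The mechanism may be discontinuous and may vanish on large sets.

Earlier theory for the full permutation likelihood concerns a fixed law or a fixed kernel. Arratia et al. (2005) treat a binary margin, and Sei & Yano (2024) prove consistency. The closest result is by Harchaoui et al. (2020), who expand the conditional mean of a sum when $K$ is fixed, square-integrable and has a spectral gap. Duan et al. (2026) study linear statistics of Gibbs permutations with a fixed continuous cost. The high-dimensional methods of Ning et al. (2017) and Zhao et al. (2018) use pairs.

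The value $\log n$ is already known as the threshold for recovering most of a Gaussian pairing (Dai et al., 2019; Wang et al., 2022). Accordingly, the collapse above the threshold is the easier half of our result. The main work is to show that nothing is lost below it. This does not follow from the failure of recovery, because the unordered values can reveal the total score without revealing the pairs. We replace pairs by cycles of logarithmic length. Cycles also drive the second-moment calculations of Bai & Hsing (2005) and Jiao et al. (2025) for detecting dependence in unpaired samples.

Two points about scope should be made. First, the covariate odds ratio is taken as known, and optimality refers to exactly nuisance-free procedures based on the complete cases. Methods that use the whole covariate law, such as that of Zhao & Ma (2022), are outside this class. Second, our information results hold for parameters of any dimension, while the limit theorem for the estimator assumes a fixed number of unknown coefficients.

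## 2. Methodology

Let $U\in\mathbb R^p$ and $Z\in\mathbb R^d$ be fully observed, and let $R=1$ if the outcome $Y$ is observed. We consider

$$
Y=\alpha+\beta^{\mathrm T}U+\gamma^{\mathrm T}Z+\epsilon,\qquad \mathrm{pr}(R=1\mid Y,U,Z)=s(Y,U), \tag{1}
$$

where $\epsilon\sim N(0,\sigma^2)$ is independent of $(U,Z)$ and $s$ is unknown. The density of $(U,Z)$ is a known function $w(u,z)$ times unknown functions of $u$ and of $z$. This is the covariate information carried by the weights $W_{ij}$ of Zhao (2020).

Put $V=(Y,U^{\mathrm T})^{\mathrm T}$. Given the response indicators, the complete cases $X_i=(V_i,Z_i)$, $i\le n$, are independent with law

$$
P(dv,dz)\propto k_\theta(v,z)\,\mu(dv)\,\nu(dz),\qquad k_\theta=w\exp(\theta^{\mathrm T}T). \tag{2}
$$

Here $T$ lists products of a coordinate of $v$ and a coordinate of $z$, and $\theta^{\mathrm T}T=(y-\beta^{\mathrm T}u)\gamma^{\mathrm T}z/\sigma^2$. The unknown measures $\mu,\nu$ absorb the mechanism and the unknown covariate factors. Apart from Theorem 3, our results hold for any model of the form (2).

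Let $\mathcal G_n$ be the $\sigma$-field generated by the two unordered lists $\{V_i\}$ and $\{Z_i\}$. Conditioning on it gives the permutation log-likelihood

$$
\ell_n(\theta)=\log\frac{\prod_i k_\theta(V_i,Z_i)}{\sum_{\omega}\prod_i k_\theta(V_{\omega(i)},Z_i)},
$$

where $\omega$ ranges over all permutations. Write $S_n(h)=\sum_{i\le n}h(X_i)$. In a direction with score $h=t^{\mathrm T}T$, the derivative of $\ell_n$ and its variance are

$$
\Psi_n(h)=S_n(h)-\mathrm E\{S_n(h)\mid\mathcal G_n\},\qquad J_n(h)=\mathrm E\,\Psi_n(h)^2 .
$$

We use these definitions for every $h\in L^2(P)$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of that space.

Call $f(v,z)=a(v)+b(z)$ *additive* if $a$ and $b$ are bounded. For a finite measure $M$, define

$$
I(h;M)=\inf_{f\text{ additive}}\int (h-f)^2\,dM .
$$

The nuisance scores in (2) are additive, so $I(h;P)$ is the semiparametric information. The seminorm $J_n^{1/2}$ vanishes on additive functions. Hence $J_n(h)\le nI(h;P)$.

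Call $\Psi\in L^2(P^n)$ *nuisance-free* if it has mean zero for samples from every law proportional to $e^fP$ with $f$ additive. The pairwise score is an example. The information of $\Psi$ is $[\mathrm E\{\Psi S_n(h)\}]^2/\mathrm E\Psi^2$. The following is the classical argument of Godambe (1976).

**Proposition 1.** *Every nuisance-free $\Psi$ satisfies $\mathrm E(\Psi\mid\mathcal G_n)=0$. Its information is at most $J_n(h)$, with equality for $\Psi_n(h)$.*

Indeed, $\Psi$ is orthogonal to the bounded functions $\exp\{S_n(f)\}$, which are closed under products and generate $\mathcal G_n$. The monotone class theorem gives the first claim. Hence $\mathrm E\{\Psi S_n(h)\}=\mathrm E\{\Psi\Psi_n(h)\}$, and Cauchy–Schwarz gives the second.

## 3. Computation

The function $\ell_n$ is concave. Its denominator is the permanent of a nonnegative matrix, which can be approximated in randomized polynomial time (Jerrum et al., 2004).

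Between pairs and full permutations lie cycles. Let $K=dP/d(P_V\otimes P_Z)$. For $m$ observations, with indices taken modulo $m$, put

$$
\Gamma=\prod_{l=1}^mK(V_l,Z_{l+1}),\qquad \Delta=\sum_{l=1}^m\{h(V_l,Z_l)-h(V_l,Z_{l+1})\},\qquad D=\Gamma\Delta. \tag{3}
$$

Relative to the product of the marginals, $\Gamma\,dP^m$ has one factor $K$ for each edge of the polygon $Z_1,V_1,Z_2,\dots,Z_m,V_m$. The reflection $V_l\mapsto V_{1-l}$, $Z_l\mapsto Z_{2-l}$ preserves this measure and the unordered lists, and it changes the sign of $\Delta$. Thus, whenever $D$ is integrable,

$$
\mathrm E(D\mid\mathcal G_n)=0\qquad(n\ge m). \tag{4}
$$

Since $K$ is unknown, we use $D$ only to bound $J_n$ from below. The likelihood $\ell_n$ does not require $K$.

## 4. Asymptotic Theory

We first give two finite-sample bounds, then the general formula, and then its consequences for model (1). Proofs are in the Appendix. The maximal correlation of $P$ is the supremum of $\mathrm{corr}\{a(V),b(Z)\}$.

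**Theorem 1.** *Let $h\in L^2(P)$.*

*(a) If $K\le\kappa$ and the maximal correlation is at most $\rho<1$, then, with an absolute constant $c$,*

$$
J_n(h)\ge\big\{n-c(1-\rho)^{-4}\kappa\log^2(2\kappa)\big\}\,I(h;P).
$$

*(b) Without these assumptions, for every $L\ge1$,*

$$
\{J_n(h)/n\}^{1/2}\le\|h1\{K\le Ln\}\|+3L^{-1/2}\|h\|.
$$

From now on $P$, $h$ and the dimensions may depend on $n$. Define

$$
\alpha_n(\varepsilon)=\sup\sum_jP(A_j\times B_j),
$$

over finite families of disjoint sets $A_j$ with $P_V(A_j)\le\varepsilon$ and disjoint sets $B_j$. We use two conditions.

**(A)** $\lim_{\varepsilon\downarrow0}\limsup_n\alpha_n(\varepsilon)=0$.

**(B)** $|\log(K/n)|/\log\log n\to\infty$ in $P$-probability.

Condition (A) says that $V$ and $Z$ cannot agree on a fine classification of the subjects. Condition (B) says that few subjects lie at the critical level. Both hold if $K$ is bounded in probability, because $\alpha_n(\varepsilon)\le P(K>L)+L\varepsilon$.

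Let $P^*$ be the restriction of $P$ to $\{K\le n\}$, without renormalization. Let $h^*$ be the residual of $h$ after projection in $L^2(P^*)$ onto the closure of the additive functions, and set $h^*=0$ on $\{K>n\}$. Then $\mathrm Eh^*=0$ and $\|h^*\|^2=\langle h^*,h\rangle=I(h;P^*)$.

**Theorem 2.** *Assume (A) and (B), and let $h^2$ be uniformly integrable. Then*

$$
J_n(h)/n=I(h;P^*)+o(1),\qquad \mathrm E\{\Psi_n(h)-S_n(h^*)\}^2=o(n).
$$

Condition (A) cannot be dropped. Let $V$ be uniform on $\mathbb R/\mathbb Z$ and $Z=V+n^{-2/3}\xi$, with $\xi$ independent and uniform on $[-1,1]$. Then $K=n^{2/3}/2$, so (B) holds, and $I(\xi;P^*)=1/3$. However, $\sum Z_i-\sum V_i$ modulo one determines $S_n(\xi)$ unless $|S_n(\xi)|\ge n^{2/3}/2$. By Hoeffding's inequality, $J_n(\xi)\to0$.

Now let $(U,Z)$ in (1) be Gaussian with nonsingular covariance. Let $\rho_1,\rho_2,\dots$ be the canonical correlations between $V$ and $Z$ before any outcome is deleted. Put

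$$
\mathrm{MI}=-\tfrac12\sum_j\log(1-\rho_j^2),\qquad \tau^2=\sum_j\rho_j^2,\qquad x_n=\frac{\log n-\mathrm{MI}}{\tau},
$$

with $x_n=\infty$ if $\tau=0$. Thus MI is the mutual information of $V$ and $Z$. Every score has the form $h_C=v^{\mathrm T}Cz$. For $C\ne0$, the best efficiency of a nuisance-free procedure is

$$
e_n(C)=\frac{J_n(h_C)}{nI(h_C;P)} .
$$

**Theorem 3.** *In this Gaussian model, assume $\max_j\rho_j\le\rho<1$ and $\mathrm{pr}(R=1)\ge s_0>0$, with $\rho$ and $s_0$ fixed. The dimensions, the parameters and the mechanism may otherwise vary arbitrarily with $n$.*

*(a) Conditions (A) and (B) hold, and uniformly in $C$ and in the mechanism,*

$$
e_n(C)=\frac{I(h_C;P^*)}{I(h_C;P)}+o(1).
$$

*In particular, $e_n(C)\to1$ uniformly if $x_n\to\infty$, and $e_n(C)\to0$ uniformly if $x_n\to-\infty$.*

*(b) If $s$ is constant and $C$ has rank one, then $e_n(C)=\Phi(x_n)+o(1)$, where $\Phi$ is the standard normal distribution function.*

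*(c) In the setting of (b), the pairwise score for the direction $h_C$ has efficiency at most $c_\rho/\tau^2$, where $c_\rho$ depends only on $\rho$.*

The score of a single regression coefficient has rank one. Also,

$$
2(1-\rho^2)\,\mathrm{MI}\le\tau^2\le2\,\mathrm{MI}.
$$

So, for fixed $\varepsilon>0$, ignoring the nuisance costs nothing to first order when $\mathrm{MI}\le(1-\varepsilon)\log n$. It costs everything when $\mathrm{MI}\ge(1+\varepsilon)\log n$. By (b), the conditions on $x_n$ in (a) cannot be weakened. By (c), passing to pairs can forfeit all the information throughout the range $1\ll\mathrm{MI}\le(1-\varepsilon)\log n$.

Under the assumptions of the theorem, a scalar shadow variable has bounded MI and is on the efficient side for every $p$. In contrast, twenty canonical correlations equal to $0.8$ already give $\exp(\mathrm{MI})\approx27{,}000$.

Finally, let $\widehat\theta$ maximize $\ell_n$, and let $\theta_0$ be the true value. Define $T^*$ coordinatewise and put $\mathbf I_n^*=\mathrm E(T^*T^{*\mathrm T})$.

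**Theorem 4.** *Assume (A) and (B). Let $T$ have fixed dimension, with $\sup_n\mathrm E\exp(c_0|T|)<\infty$ for some $c_0>0$. Then for each fixed $t$,*

$$
\ell_n(\theta_0+t/\sqrt n)-\ell_n(\theta_0)=n^{-1/2}t^{\mathrm T}S_n(T^*)-\tfrac12t^{\mathrm T}\mathbf I_n^*t+o_p(1). \tag{5}
$$

*If the smallest eigenvalue of $\mathbf I^*_n$ is bounded away from zero, then*

$$
(n\mathbf I_n^*)^{1/2}(\widehat\theta-\theta_0)\xrightarrow{d}N(0,\mathrm{Id}).
$$

*If instead $\mathbf I_n^*\to0$, consider any test of $\theta_0$ whose null rejection probability equals a given level for all nuisances. Its power against the law proportional to $\exp(t^{\mathrm T}T/\sqrt n)P$ tends to that level.*

## 5. Variance Estimation

The matrix $\mathbf I^*_n$ involves the unknown $K$. Inside the transition window, standard errors based on the semiparametric bound can be too small. The curvature of the permutation likelihood makes the right adjustment automatically.

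**Theorem 5.** *Under the assumptions of Theorem 4, with the smallest eigenvalue of $\mathbf I_n^*$ bounded away from zero,*

$$
-n^{-1}\nabla^2\ell_n(\widehat\theta)-\mathbf I_n^*\xrightarrow{p}0.
$$

Hence the usual Wald intervals have asymptotically correct coverage, both below the threshold and inside the window.

## Appendix

### A.1. Proof of Theorem 1

**Part (a).** We may assume $\rho\ge1/2$. Put $\delta=1-\rho$. Let $\mathcal H$ be the space of $h\in L^2(P)$ with $\mathrm E(h\mid V)=\mathrm E(h\mid Z)=0$. It is the orthogonal complement of the additive functions, so it suffices to treat scores in $\mathcal H$.

*Step 1: mixing.* Consider the stationary reversible chain that alternately draws $Z$ given $V$ and $V$ given $Z$. Let $K_j(v,z)$ be its $(2j-1)$-step density relative to $P_Z$. For $j\ge2$, $K_j(v,z)-1$ is the covariance of $K(v,\cdot)$ and $K(\cdot,z)$ evaluated $2j-3$ steps apart. Both have variance at most $\kappa$. Therefore

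$$
|K_j-1|\le8\kappa\rho^{2j}, \tag{6}
$$

and this also holds for $j=1$.

Let $m$ be the smallest even integer that is at least $(2/\delta)\log(32\kappa/\delta)$. Since $m\rho^{m/2}\le1/\delta$, we have $\eta:=8\kappa\rho^m\le1/(4m)$.

*Step 2: the linear part of a cycle.* Take $h\in\mathcal H$ in (3), and write $\Lambda$ for integration against $\Gamma\,dP^m$. Any two edges $e,e'$ of the polygon lie on a path of $m+1$ consecutive edges. Integrating out the other vertices leaves the law of the stationary chain on this path, multiplied by $K_{m/2}$ at its endpoints. By (6), this factor is within $\eta$ of one.

Under the stationary chain, $g(e)h(e')$ has mean zero for $e\ne e'$ and every $g\in L^2(P)$. To see this, condition on the part of the path that contains $e$ and ends at the nearer vertex of $e'$. Hence

$$
\big|\Lambda\{g(e)h(e')\}-1\{e=e'\}\langle g,h\rangle\big|\le\eta\|g\|\|h\|.
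$$

Define $\mathsf Lh(x)=\mathrm E(D\mid X_l=x)$, which does not depend on $l$ by rotation. Summing the last bound over edges gives

$$
\|\mathsf Lh-h\|\le\tfrac12\|h\|,\qquad \Lambda(\Delta^2)\le3m\|h\|^2. \tag{7}
$$

In particular $D\in L^2(P^m)$, as $\Gamma$ is bounded. For additive $f$, (4) gives $m\langle\mathsf Lh,f\rangle=\mathrm E\{DS_m(f)\}=0$. So $\mathsf L$ maps $\mathcal H$ into itself, and by (7) it has an inverse of norm at most two. Given $g\in\mathcal H$, we choose $h=\mathsf L^{-1}g$.

*Step 3: the remaining parts.* In the spirit of color-coding (Alon et al., 1995), form $m$ disjoint groups of $n_0=\lfloor n/m\rfloor$ observations. Put

$$
H=\sum_{j=1}^m(1+8\kappa\rho^j)\le m+8\kappa/\delta,
$$

and suppose first that $n_0\ge2H$. Let $\Psi$ be $n_0$ times the average of $D$ over all tuples whose $l$th member is in group $l$. By (4), $\mathrm E(\Psi\mid\mathcal G_n)=0$.

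Write $D=\sum_AD_A$ for the Hoeffding decomposition over nonempty $A\subset\{1,\dots,m\}$. Then

$$
\Psi=\sum_{i\le mn_0}g(X_i)+\mathcal R,\qquad \mathrm E\mathcal R^2=\sum_{|A|\ge2}n_0^{2-|A|}\,\mathrm ED_A^2 .
$$

Let $A$ have $r$ elements, with cyclic gaps $j_1,\dots,j_r$ summing to $m$. Then $\mathrm E(\Gamma\mid X_A)$ is a product of the kernels $K_{j_1},\dots,K_{j_r}$. By conditional Cauchy–Schwarz, (6) and (7),

$$
\mathrm ED_A^2\le \mathrm E\{\mathrm E(\Gamma\mid X_A)\,\mathrm E(\Gamma\Delta^2\mid X_A)\}\le3m\|h\|^2\prod_{i=1}^r(1+y_i),\qquad y_i=8\kappa\rho^{2j_i}.
$$

Now

$$
\prod_i(1+y_i)\le\prod_iy_i+\sum_l\prod_{i\ne l}(1+y_i),\qquad \prod_iy_i=\eta(8\kappa)^{r-1}\rho^m\le\prod_{i<r}8\kappa\rho^{j_i}.
$$

Any $r-1$ gaps determine the remaining one. So each of these $r+1$ terms, summed over gap sequences, is at most $H^{r-1}$. A set $A$ with one marked element corresponds to a starting point and a gap sequence. The sum of $\prod_i(1+y_i)$ over $|A|=r$ is therefore at most $(m/r)(r+1)H^{r-1}\le2mH^{r-1}$. Consequently

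$$
\mathrm E\mathcal R^2\le6m^2H\|h\|^2\sum_{r\ge2}(H/n_0)^{r-2}\le48m^2H\|g\|^2 .
$$

Fewer than $m$ observations were left out of the groups, so

$$
n\|g\|^2-J_n(g)=\mathrm E\big([\mathrm E\{S_n(g)-\Psi\mid\mathcal G_n\}]^2\big)\le49m^2H\|g\|^2 .
$$

If $n_0<2H$, then $n\le3mH$ and this bound is trivial. Finally, $m$ is at most a constant times $\delta^{-4/3}\log(2\kappa)$, and $H$ is at most a constant times $\delta^{-4/3}\kappa$. This proves (a).

**Part (b).** Put $g=h1\{K>Ln\}$ and $Q=P_V\otimes P_Z$. The sum $\sum_{i,j}g(V_i,Z_j)$ is $\mathcal G_n$-measurable. Hence $J_n(g)\le\mathrm{var}\sum_{i\ne j}g(V_i,Z_j)$.

We have $\int g^2dQ\le\|h\|^2/(Ln)$. By Markov's inequality, almost every section of $\{K>Ln\}$ has marginal probability at most $1/(Ln)$. By Cauchy–Schwarz, $\int g\,dP_Z$ and $\int g\,dP_V$ therefore have second moments at most $\|h\|^2/(Ln)^2$. The Hoeffding decomposition gives

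$$
J_n(g)\le4n^3\frac{\|h\|^2}{(Ln)^2}+2n^2\frac{\|h\|^2}{Ln}\le\frac{6n\|h\|^2}{L}.
$$

The triangle inequality for $J_n^{1/2}$ completes the proof. ∎

### A.2. Two consequences of Condition (A)

Let $\Omega$ be the disjoint union of the ranges of $V$ and $Z$, with probability measure $\pi=(P_V+P_Z)/2$. For $C\subset\Omega$, let $[C]$ be the set of pairs with both entries in $C$. For disjoint $A,B\subset\Omega$, let $M(A,B)$ be the $M$-mass of the pairs with one entry in each.

The first lemma is a measure-theoretic form of expander decomposition (Kannan et al., 2004).

**Lemma 1.** *Assume (A). For each $\delta\in(0,1)$ there is $\phi\in(0,1)$ with the following property. For all large $n$ and every measure $M\le P$, there are disjoint sets $C_j\subset\Omega$ such that $M([C_j])\ge\phi$, the $M$-mass outside $\bigcup_j[C_j]$ is at most $\delta$, and*

$$
M(B,C_j\setminus B)\ge\phi\min\{\pi(B),\pi(C_j\setminus B)\}\qquad(B\subset C_j). \tag{8}
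$$

*Proof.* Choose $\varepsilon\in(0,1)$ with $\limsup_n\alpha_n(8\varepsilon)<\delta/2$, and put $\phi=\varepsilon\delta/6$. Start with the single cell $\Omega$. Whenever possible, split a cell into two parts $A,B$, each of $\pi$-measure at least $\varepsilon$, with $M(A,B)\le\phi$. This stops with at most $1/\varepsilon$ cells.

For a final cell $C$ with $\pi(C)\le4\varepsilon$, put $A_C=C$. For any other cell, let $A_C$ be maximal, up to null sets, among the sets $A\subset C$ with

$$
\pi(A)\le\varepsilon,\qquad M(A,C\setminus A)\le\phi\pi(A).
$$

It exists by exhaustion, since this class contains the empty set and is closed under increasing countable unions.

We claim that $C'=C\setminus A_C$ satisfies (8). Otherwise there is $B\subset C'$ with $0<\pi(B)\le\pi(C')/2$ and $M(B,C'\setminus B)<\phi\pi(B)$. Then $A'=A_C\cup B$ has $M(A',C\setminus A')\le\phi\pi(A')\le\phi$. Maximality forces $\pi(A')>\varepsilon$, and $\pi(C\setminus A')\ge\pi(C')/2\ge\varepsilon$. So $C$ could have been split, a contradiction.

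Keep the sets $C'$ with $M([C'])\ge\phi$. The splits, the cuts between $A_C$ and $C'$, and the discarded sets $C'$ each cost total mass at most $\phi/\varepsilon$. The sets $[A_C]$ have total mass at most $\alpha_n(8\varepsilon)$. The sum is at most $\delta$ for large $n$. ∎

**Lemma 2.** *Assume (A), and let $h^2$ be uniformly integrable. For each $\delta>0$ there are $F<\infty$ and $\delta'\in(0,1)$ with the following property. For all large $n$, every $M\le P$ and every set $G$ with $M(G^c)\le\delta'$, some additive $f$ with $|f|\le F$ satisfies*

$$
\int(h-f)^2dM\le I(h;M|_G)+\delta .
$$

*Proof.* Scale so that $\|h\|\le1$. By uniform integrability, there is an increasing function $\zeta$, with $\zeta(x)\to0$ as $x\downarrow0$, such that $\int_Eh^2dM\le\zeta\{M(E)\}$ for all $n$, $M$ and $E$.

Choose $\delta_1\in(0,1)$ with $\zeta(13\delta_1)\le\delta/4$, and apply Lemma 1 with $\delta_1$ to obtain $\phi$ and at most $1/\phi$ sets $C_j$. Put $L=1/(\phi\delta_1)$ and $F=2L/\phi$. Choose $\delta'\le\phi\delta_1$ with $2\zeta(\delta')+2F^2\delta'\le\delta/4$.

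Take an additive $a+b$ with

$$
\int_G(h-a-b)^2dM\le\min\Big\{I(h;M|_G)+\delta/2,\ \int_Gh^2dM\Big\}.
$$

Then $\int_G|a+b|\,dM\le2$. Define $\psi$ on $\Omega$ by $\psi(v)=a(v)$ and $\psi(z)=-b(z)$, and let $m_j$ be a $\pi$-median of $\psi$ on $C_j$. Call a point of $C_j$ *bad* if $|\psi-m_j|>L$.

Apply (8) to $\{\psi>t\}\cap C_j$ and average over $t\in[m_j,m_j+L]$. Do the same for the lower tail. A pair is separated for a set of levels of length at most $|a+b|$. Summing over $j$ gives

$$
\phi\,\pi(\text{bad})\le2\int\min(1,|a+b|/L)\,dM\le2(\delta'+2/L)\le6\phi\delta_1 .
$$

Let $\chi(x)$ be the length of $(-\infty,x]\cap\bigcup_j[m_j-L,m_j+L]$, and set $f(v,z)=\chi\{\psi(v)\}-\chi\{\psi(z)\}$. Then $|f|\le F$, and $f$ lies between $0$ and $a+b$. Hence $(h-f)^2\le\max\{h^2,(h-a-b)^2\}$.

Moreover, $f=a+b$ on every pair in $\bigcup_j[C_j]$ with no bad entry. The other pairs have $M$-mass at most $13\delta_1$. Therefore

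$$
\int(h-f)^2dM\le\int_G(h-a-b)^2dM+\zeta(13\delta_1)+2\zeta(\delta')+2F^2\delta',
$$

which proves the lemma. ∎

Taking $G$ to be the whole space shows that $I(h;M)$ is attained within $\delta$ by an additive function whose bound does not depend on $n$. This gives a continuity property. Suppose $M\le P$ and $M'\le P'$, both $P$ and $P'$ satisfy (A), and $h^2$ is uniformly integrable under both. Then

$$
\|M-M'\|_{\mathrm{TV}}\to0\quad\Longrightarrow\quad I(h;M)-I(h;M')\to0. \tag{9}
$$

### A.3. Proof of Theorem 2

We use Cheeger's inequality in the form of Lawler & Sokal (1988). If a stationary reversible chain with law $\pi'$ moves from $B$ to $B^c$ in one step with probability at least $c\,\pi'(B)\pi'(B^c)$ for all $B$, then its spectral gap is at least $c^2/8$.

*Lower bound.* Put $\kappa=n/\log^3n$, and let $M$ be the restriction of $P$ to $\{K\le\kappa\}$. Fix $\delta>0$, take $\delta'$ from Lemma 2, and apply Lemma 1 with $\delta'$. Write $G=\bigcup_j[C_j]$, $q_j=M([C_j])$ and $P_j=M|_{[C_j]}/q_j$.

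We check that Theorem 1(a) applies to each $P_j$. Suppose $B\subset C_j$ lies in the range of $V$. Then $\pi(C_j\setminus B)\ge q_j/2\ge\phi/2$, so (8) gives $M(B,C_j\setminus B)\ge\phi^2P_V(B)/2$. The same holds for $Z$. Thus the density of $P_j$ relative to the product of its own marginals is at most $4\kappa/\phi^4$.

Next, the alternating chain of $P_j$ has stationary law at most $\pi/q_j$. It moves from $B$ to $C_j\setminus B$ with probability $M(B,C_j\setminus B)/(2q_j)$. By (8) and Cheeger's inequality, the maximal correlation of $P_j$ is at most $1-\phi^2/32$. So the number subtracted from the sample size in Theorem 1(a) is at most some $d_n=O(n/\log n)$, for every $j$.

Now enlarge $\mathcal G_n$. Reveal which set $[C_j]\cap\{K\le\kappa\}$, if any, contains each observation. Reveal the two unordered lists within each set, and reveal all other observations completely. Enlarging the $\sigma$-field can only reduce the expected conditional variance. Given the memberships, the groups are independent samples from the laws $P_j$. Hence

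$$
J_n(h)\ge\sum_j(nq_j-d_n)I(h;P_j)\ge(n-d_n/\phi)\,I(h;M|_G).
$$

Here we used $\sum_jq_jI(h;P_j)=I(h;M|_G)$, which holds because the $C_j$ are disjoint.

By Lemma 2, $I(h;M|_G)\ge I(h;M)-\delta$. By (B) and (9), $I(h;M)=I(h;P^*)+o(1)$. Since $\delta$ is arbitrary,

$$
J_n(h)/n\ge\|h^*\|^2-o(1). \tag{10}
$$

*Upper bound.* By Lemma 2, choose an additive $f$, bounded uniformly in $n$, that attains $I(h;P^*)$ within $\delta$. Pythagoras' theorem gives

$$
\|(h-f)1\{K\le n\}-h^*\|^2\le\delta. \tag{11}
$$

Apply Theorem 1(b) to $h-f-h^*$ with $L=\log n$. The set $\{n<K\le n\log n\}$ contributes $o(1)$, by (B) and uniform integrability. So $J_n(h-h^*)/n\le\delta+o(1)$ for every $\delta$, which means $J_n(h-h^*)=o(n)$.

Since $J_n(h^*)\le n\|h^*\|^2$, (10) shows that both $J_n(h)$ and $J_n(h^*)$ equal $n\|h^*\|^2+o(n)$. Finally,

$$
\Psi_n(h)-S_n(h^*)=\Psi_n(h-h^*)-\mathrm E\{S_n(h^*)\mid\mathcal G_n\}.
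$$

The two terms have second moments $J_n(h-h^*)$ and $n\|h^*\|^2-J_n(h^*)$, both $o(n)$. ∎

### A.4. Proof of Theorem 3

Let $P^0$ be the Gaussian law of $(V,Z)$ and $\bar s=\mathrm{pr}(R=1)$. Then $P=sP^0/\bar s\le P^0/s_0$. Use canonical coordinates, so that $V$ and $Z$ are standard normal under $P^0$ with diagonal cross-covariance. Centering changes $h_C$ only by limits of additive functions.

We use two forms of Gaussian hypercontractivity (Janson, 1997, Chapter 5). The first is

$$
P^0(A\times B)\le\{P^0_V(A)P^0_Z(B)\}^{1/(1+\rho)}.
$$

The second is that the $L^4$ norm of a quadratic polynomial is at most three times its $L^2$ norm.

**Condition (A).** We argue as in Bogdanov & Mossel (2011). The set $\{s\le\sqrt\varepsilon\}$ has $P$-probability at most $\sqrt\varepsilon/s_0$. After removing it from the sets $A_j$, we have $P_V^0(A_j)\le\sqrt\varepsilon$. Since $\sum_j\{P^0_V(A_j)P^0_Z(B_j)\}^{1/2}\le1$, hypercontractivity gives

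$$
\alpha_n(\varepsilon)\le\big\{\varepsilon^{1/2}+\varepsilon^{(1-\rho)/(4+4\rho)}\big\}/s_0 .
$$

**Condition (B).** Let $K^0$ be the density ratio for $P^0$. Standardizing $V_j+Z_j$ and $V_j-Z_j$ gives independent standard normal variables $\xi_j,\xi_j'$ under $P^0$, and

$$
\log K^0=\mathrm{MI}+\tfrac12\sum_j\rho_j(\xi_j^2-\xi_j'^2). \tag{12}
$$

This has variance $\tau^2$. If $\mathrm{MI}\le\frac12\log n$, Chebyshev's inequality gives (B) for $P^0$. Otherwise $\tau^2\ge(1-\rho^2)\log n$. The central limit theorem then shows that intervals of length $O(\log\log n)$ have vanishing probability, and (B) again holds for $P^0$.

Next, $K=K^0\bar s/g(Z)$, where $g(Z)=\mathrm{pr}(R=1\mid Z)\le1$ and $P(g\le\varepsilon)\le\varepsilon/s_0$. So $\log(K/K^0)$ is bounded in $P$-probability, and (B) holds for $P$. The events $\{K\le n\}$ and $\{K^0\le n\}$ therefore differ by $P$-probability $o(1)$. By (12), $P(K\le n)$ tends to one if $x_n\to\infty$ and to zero if $x_n\to-\infty$.

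**Part (a).** Scale $C$ to have Frobenius norm one, and let $h$ be $h_C$ centered under $P^0$. Its $P^0$-variance is at most two, so its fourth moment is bounded under $P^0$ and $P$. We show that

$$
I(h;P)\ge c(\rho,s_0)>0. \tag{13}
$$

Under $P^0$, draw $V,V'$ independently given $Z$. For $r=h-a-b$,

$$
r(V,Z)-r(V',Z)=(V-V')^{\mathrm T}CZ-a(V)+a(V').
$$

The covariance of $Z$ given $(V,V')$ is at least $(1-\rho^2)/2$ times the identity. With $N=|C^{\mathrm T}(V-V')|^2$, it follows that

$$
4\|r\|^2\ge\mathrm E\big[s(V)s(V')\{r(V,Z)-r(V',Z)\}^2\big]\ge\tfrac12(1-\rho^2)\,\mathrm E\{s(V)s(V')N\}.
$$

Here $\mathrm EN\ge2(1-\rho^2)$ and $\mathrm E\{s(V)s(V')\}=\mathrm Eg(Z)^2\ge s_0^2$. The variable $N$ is a nonnegative combination of independent $\chi^2_1$ variables. So $\mathrm E\exp(-tN/\mathrm EN)\le(1+2t)^{-1/2}$, and $\mathrm{pr}(N\le\varepsilon\,\mathrm EN)\le(e\varepsilon)^{1/2}$. Choosing $(e\varepsilon)^{1/2}=s_0^2/2$ proves (13).

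Theorem 2, (9) and (13) now give (a) along every sequence of matrices and mechanisms. Hence (a) holds uniformly.

**Part (b).** Now $P=P^0$ and, after scaling, $h=(c_1^{\mathrm T}V)(c_2^{\mathrm T}Z)$ with unit vectors $c_1,c_2$. By (a) and a subsequence argument, we may assume $x_n\to x\in\mathbb R$. Then $\tau\to\infty$ and $P(K\le n)\to\Phi(x)$.

Add independent coordinates so that $V$ and $Z$ have equal dimension. This changes none of $K$, $I(h;P)$ and $I(h;P^*)$. Let $\Sigma=\mathrm{diag}(\rho_j)$ be the cross-covariance.

We use the Weyl–von Neumann rounding device. Choose integers $k\to\infty$ with $k=o(\tau^2)$, and round each $\rho_j$ down to a multiple of $1/k$. The rounded matrix has an invariant subspace $\mathcal E$ of dimension at most $2k$ that contains $c_1$ and $c_2$. Delete the two blocks of $\Sigma$ that connect $\mathcal E$ with $\mathcal E^\perp$. Their total squared Frobenius norm is at most $4/k$.

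The resulting Gaussian law $P'$ still has canonical correlations at most $\rho$. Its total variation distance from $P$ tends to zero, and its density ratio satisfies $K'/K\to1$ in probability. Under $P'$, the components of $(V,Z)$ in $\mathcal E$ and in $\mathcal E^\perp$ are independent. The first contributes variance at most $2k=o(\tau^2)$ to $\log K'$. Thus $\{K\le n\}$ differs by probability $o(1)$ from an event $E$ that depends only on the second.

Let $\tilde h$ be the residual of $h$ after projection under $P'$ onto the closure of the additive functions of the first component. By independence, both $\tilde h$ and $\tilde h1_E$ are orthogonal to all additive functions. Hence

$$
I(h;P'|_E)=P'(E)\,I(h;P').
$$

By (9), $I(h;P^*)=\Phi(x)I(h;P)+o(1)$, and (b) follows from (a) and (13).

**Part (c).** Keep this $h$, for which $\|h\|^2\le3$. The pairwise score is the sum over pairs of $D_2=\Psi_2(h)$. Put $g_2(x)=\mathrm E(D_2\mid X_1=x)$. By the Hoeffding decomposition, its information is at most $n\langle g_2,h\rangle^2/\|g_2\|^2$.

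Let $X'=(X_1-X_2)/\sqrt2$, which has law $P$. Write $p_+$ for its density and $p_-(v,z)=p_+(v,-z)$. Exchanging $Z_1$ and $Z_2$ changes the sign of the second component of $X'$ and fixes $X_1+X_2$. Therefore $D_2=2hp_-/(p_++p_-)$, evaluated at $X'$.

Put $\psi=1-\tau^{-2}\sum_j\rho_jv_jz_j$. Then $\|\psi\|^2\le2/\tau^2$. The function $1-\psi$ is odd in $z$, whereas $h^2p_+p_-/(p_++p_-)$ is even. Hence

$$
\mathrm E\{D_2h(X')\}=\mathrm E\{D_2(h\psi)(X')\}.
$$

Conditioning a function of $X_1$ on $X'$ multiplies its Hermite component of degree $j$ by $2^{-j/2}$. Since $h\psi$ has degree four, there is a function $u$ with $\mathrm E\{u(X_1)\mid X'\}=(h\psi)(X')$ and

$$
\|u\|\le4\|h\psi\|\le36\|h\|\|\psi\|.
$$

Also $\mathrm E\{h(X_1)\mid X'\}=\{h(X')+\mathrm Eh\}/2$ and $\mathrm ED_2=0$. Combining these facts gives $2\langle g_2,h\rangle=\langle g_2,u\rangle$. The information is thus at most $n\|u\|^2/4\le1944\,n/\tau^2$. Since $P=P^0$, (13) applies with $s_0=1$ and gives (c). ∎

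### A.5. Proofs of Theorems 4 and 5

Fix $t$, and put $h=t^{\mathrm T}T$ and $\lambda(u)=\ell_n(\theta_0+ut/\sqrt n)-\ell_n(\theta_0)$. For fixed $u\in[0,1]$, let $P'\propto\exp(uh/\sqrt n)P$, with expectation $\mathrm E'$. The exponential moment gives $\int(dP/dP')^2dP'=1+O(1/n)$, and the same with the laws exchanged. Hence, for a constant $c$ and every event $E$,

$$
P^n(E)\le c\,P'^n(E)^{1/2},\qquad P'^n(E)\le c\,P^n(E)^{1/2}. \tag{14}
$$

Also $\|P'-P\|_{\mathrm{TV}}\to0$, so $K'/K\to1$ in probability. Thus $P'$ satisfies (A) and (B), and $\|P'^*-P^*\|_{\mathrm{TV}}\to0$. Theorem 2 applied to $P'$ gives

$$
\dot\lambda(u)=n^{-1/2}S_n(h'^*)+o_{P'}(1),
$$

where $h'^*$ is the residual under $P'^*$.

Take $f$ as in (11) and put $\bar h=(h-f)1\{K\le n\}$. By (9), $f$ also attains $I(h;P'^*)$ within $\delta+o(1)$. Hence $\mathrm E'(\bar h-h'^*)^2\le\delta+o(1)$. The variables

$$
n^{-1/2}S_n(\bar h-\mathrm E\bar h-h^*)\quad\text{and}\quad n^{-1/2}S_n(\bar h-\mathrm E'\bar h-h'^*)
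$$

therefore have second moments at most $\delta+o(1)$ under $P^n$ and $P'^n$ respectively. A Taylor expansion gives

$$
\sqrt n(\mathrm E'\bar h-\mathrm E\bar h)=u\,\mathrm{cov}(\bar h,h)+o(1)=u\|h^*\|^2+O(\sqrt\delta)+o(1).
$$

Using (14) and letting $\delta\downarrow0$, we obtain

$$
\dot\lambda(u)=n^{-1/2}S_n(h^*)-u\|h^*\|^2+o_P(1).
$$

Since $\dot\lambda$ is monotone, upper and lower Riemann sums allow us to integrate over $u$. This proves (5).

By (11), $(h^*)^2$ is uniformly integrable, so $S_n(T^*)$ satisfies Lindeberg's condition. Pass to subsequences along which $\mathbf I_n^*$ converges. If a concave process has a pointwise quadratic expansion with a tight linear term and a nonsingular limiting quadratic term, its maximizer is within $o_p(1)$ of that of the quadratic (Hjort & Pollard, 1993). Hence

$$
\sqrt n(\widehat\theta-\theta_0)=(\mathbf I_n^*)^{-1}n^{-1/2}S_n(T^*)+o_p(1),
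$$

which gives the normal limit.

Suppose instead that $\mathbf I_n^*\to0$, and take $u=1$. By (5), $e^{\lambda(1)}\to1$ in probability. It has mean one, so it also converges in $L^1$. If a test $\varphi$ has null rejection probability $a_0$ for all nuisances, Proposition 1 gives $\mathrm E(\varphi\mid\mathcal G_n)=a_0$. Thus $\mathrm E'(\varphi\mid\mathcal G_n)=\mathrm E(\varphi e^{\lambda(1)}\mid\mathcal G_n)\to a_0$ in $P$-probability. By (14), $\mathrm E'\varphi\to a_0$. This completes the proof of Theorem 4.

For Theorem 5, put $\xi_n=n^{-1/2}\Psi_n(T)$ and $m_n(t)=\mathrm E\{\exp(t^{\mathrm T}\xi_n)\mid\mathcal G_n\}$. The left side of (5) equals $t^{\mathrm T}\xi_n-\log m_n(t)$. So Theorem 2 and (5) give

$$
\log m_n(t)-\tfrac12t^{\mathrm T}\mathbf I_n^*t\xrightarrow{p}0 .
$$

Every subsequence has a further subsequence on which $\mathbf I_n^*$ converges and this convergence holds almost surely for all rational $t$. Moment generating functions that converge in this way converge locally uniformly with all their derivatives. Since

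$$
-n^{-1}\nabla^2\ell_n(\theta_0+t/\sqrt n)=\nabla^2\log m_n(t)
$$

and $\sqrt n(\widehat\theta-\theta_0)=O_p(1)$, the result follows. ∎
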